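# A short deterministic proof of the O(log k) approximate min-cut max-flow theorem for undirected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the theorem of Aumann and Rabani, and of Linial, London, and Rabinovich, that in an undirected network with $k$ commodities and arbitrary non-negative capacities and demands, the minimum cut ratio is at most $O(\log k)$ times the maximum concurrent flow. The factor obtained is $2H_k\le 2+2\ln k$, where $H_k$ is the $k$-th harmonic number. For rational data, a cut meeting this bound is found in deterministic polynomial time. The proof deletes the sources one at a time and rests on a single application of the triangle inequality. It uses no embedding theorem, no probability, and no division into scales.

## 1 Introduction

**Flows and cuts.** Let $G=(V,E)$ be an undirected graph with capacities $c(e)\ge0$. There are $k$ commodities. Commodity $i$ has a source $s_i$, a target $t_i\ne s_i$, and a demand $D_i\ge0$, and at least one demand is positive. The *maximum concurrent flow* $f^*$ is the largest $f$ such that $fD_i$ units can be sent from $s_i$ to $t_i$, for all $i$ at once, within the capacities. Adding edges of capacity zero if necessary, we assume that $G$ is connected.

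For $S\subseteq V$, let $c(S)$ be the total capacity of the edges with exactly one end in $S$. Let $D(S)$ be the total demand of the commodities with exactly one terminal in $S$. If $D(S)>0$, the *ratio* of the cut $S$ is $c(S)/D(S)$. The least such ratio is the *minimum cut ratio* $R$. The flow of a separated commodity has to cross the cut, so $f^*\le R$.

**Our results.** Write $H_k=1+\frac12+\dots+\frac1k$. We prove that
$$R\le 2H_k\,f^*,$$
and that for rational data a cut of ratio at most $2H_kf^*$ can be found in deterministic polynomial time. This contains the main theorem of Aumann and Rabani [1, Theorem 2], which has an unspecified constant and a randomized algorithm. Neither the order of the bound nor the existence of a deterministic algorithm is new. The contribution is the proof, which assumes only linear programming duality and the polynomial solvability of linear programs.

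The argument runs as follows. Duality supplies a distance $d$ on the vertices. To get a good cut it suffices to find one set $A$ for which $d(s_i,A)$ and $d(t_i,A)$ differ substantially, on average over the demands. We start with $A$ equal to the set of sources and empty it greedily, watching the distance from each commodity to $A$. This distance is capped halfway between the commodity's terminals. It therefore rises from zero to the cap, and the total rise, weighted by the demands, is $1/2$.

At any moment only one element of $A$ matters to commodity $i$, and losing that element costs it at most $|d(s_i,A)-d(t_i,A)|$. So the cheapest deletion costs at most a $1/|A|$ fraction of the very quantity we want to be large. Summing over the deletions shows that this quantity is at least $1/(2H_k)$ at some moment.

The entire proof is in Section 2. The rest of the paper records two by-products: the factor $2H_k$ for undirected multicuts (Section 3), and Bourgain's theorem for $\ell_1$, in exponential dimension (Appendix).

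**Related work.** Leighton and Rao [13] proved a logarithmic bound for uniform demands. They also showed that on expanders $R/f^*$ can be $\Omega(\log k)$, so the order of the bound cannot be improved. For general demands, a line of work that includes [12, 9, 15] reached $O(\log^2k)$. The $O(\log k)$ bound was found independently by Aumann and Rabani [1] and by Linial, London, and Rabinovich [14]. Derandomized versions are due to [14] and, as reported in [1], to Garg [8]. Günlük [10] replaced $k$ by the vertex cover number of the demand graph.

The earlier proofs known to us fall into two families.

- The first follows Bourgain [2]. It samples sets of terminals at about $\log k$ densities, estimates the probability that a sample meets one ball and misses another, and adds the estimates over a range of radii. An algorithm then needs a further step, either repetition or derandomization. This is the route of [1, 14]. For recent compact treatments see Cao [4, Appendix D] and, in a more general setting, Chakarov, Mahabadi, Makarychev, and Vakilian [5, Section 2.4].
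- The second follows Fakcharoenphol, Rao, and Talwar [7]. It applies the random partition of Calinescu, Karloff, and Rabani [3] at every distance scale, and sums the separation probabilities over the scales.

Here all of that is replaced by Lemma 2 and the fact that a minimum is at most an average. The existence proof is itself the algorithm.

Several ingredients are borrowed. The dual program and the final sweep are as in [1]. Distances to sets, and a cap on the radius that keeps the balls around two terminals apart, come from Bourgain's argument. A capped gap between the nearest and the second nearest center, similar to the left side of Lemma 2, appears in the sampling proof of [5]. The deletion rule is Fiat's *reverse greedy* heuristic for the $k$-median problem. Its analysis by Chrobak, Kenyon, and Young [6] also charges each client to one facility, bounds the cheapest deletion by the average, and obtains a harmonic sum. What we have not found elsewhere is the inequality of Lemma 2, which ties deletion costs to cuts, and the resulting proof of the flow-cut theorem.

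## 2 Cut Ratio versus Concurrent Flow

Let $\mathcal P_i$ be the set of simple paths from $s_i$ to $t_i$. Then $f^*$ is the value of the program
$$
\max f\quad\text{s.t.}\quad \sum_{p\in\mathcal P_i}z_{i,p}\ge fD_i\ \ \forall i,\qquad \sum_i\sum_{p\in\mathcal P_i:\,e\in p}z_{i,p}\le c(e)\ \ \forall e,\qquad z\ge0. \tag{P}
$$
This program is feasible and bounded, so $f^*$ is also the value of its dual,
$$
\min\sum_e c(e)\ell(e)\quad\text{s.t.}\quad \sum_iD_ih_i=1,\qquad \sum_{e\in p}\ell(e)\ge h_i\ \ \forall i,\ \forall p\in\mathcal P_i,\qquad \ell,h\ge0. \tag{D}
$$
Let $d(x,y)$ be the shortest path distance under the lengths $\ell$. Distinct vertices may be at distance zero. The path constraints say that $d(s_i,t_i)\ge h_i$.

**Fact 1** *For rational data, an optimal solution of* (D) *can be computed in deterministic polynomial time.*

**Proof.** Introduce variables $u_i(x)$ for $x\in V$. Replace the path constraints by $u_i(t_i)-u_i(s_i)\ge h_i$ and $|u_i(x)-u_i(y)|\le\ell(xy)$, for all $i$ and all $xy\in E$. Summing along a path shows that the new constraints imply the old ones. Conversely, if the old ones hold, take $u_i(x)=d(s_i,x)$. The new linear program has polynomial size. ∎

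Fix an optimal solution $(\ell,h)$. For $A\subseteq V$ put $d(x,A)=\min_{a\in A}d(x,a)$, with $d(x,\emptyset)=\infty$, and write $A-a$ for $A\setminus\{a\}$. The capped distance from commodity $i$ to $A$ is
$$g_i(A)=\min\{\,h_i/2,\ d(s_i,A),\ d(t_i,A)\,\}.$$
Deleting elements of $A$ never decreases it.

**Lemma 2** *For every commodity $i$ and every non-empty $A\subseteq V$,*
$$\sum_{a\in A}\bigl(g_i(A-a)-g_i(A)\bigr)\ \le\ |d(s_i,A)-d(t_i,A)|.$$

**Proof.** Drop the index $i$, and assume by symmetry that $d(s,A)\le d(t,A)$. If $d(s,A)\ge h/2$, then $g=h/2$ on all subsets of $A$, and the left side is zero.

Otherwise $g(A)=d(s,A)=d(s,b)<h/2$ for some $b\in A$. Deleting an element other than $b$ leaves $g$ unchanged, so the left side equals $g(A-b)-d(s,A)$. By the triangle inequality, $d(t,b)\ge h-d(s,b)>h/2$. Hence
$$g(A-b)\le\min\{h/2,\ d(t,A-b)\}\le\min\{d(t,b),\ d(t,A-b)\}=d(t,A).\qquad ∎$$

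Now weight the commodities by their demands. Set
$$\Phi(A)=\sum_iD_i\,g_i(A),\qquad\text{and for }A\ne\emptyset,\qquad W(A)=\sum_iD_i\,|d(s_i,A)-d(t_i,A)|.$$
Let $A_m$ be the set of sources, where $m\le k$ is its size. For $j=m,\dots,1$, obtain $A_{j-1}$ from $A_j$ by deleting an element whose removal increases $\Phi$ the least. By Lemma 2, the $j$ possible increases add up to at most $W(A_j)$, so the least one is at most $W(A_j)/j$. Since $\Phi(A_m)=0$ and $\Phi(A_0)=\Phi(\emptyset)=\frac12\sum_iD_ih_i=\frac12$,
$$\frac12=\sum_{j=1}^m\bigl(\Phi(A_{j-1})-\Phi(A_j)\bigr)\le\sum_{j=1}^m\frac{W(A_j)}{j}\le H_m\max_{1\le j\le m}W(A_j). \tag{1}$$

It remains to turn a set into a cut. Put $B(A,r)=\{x: d(x,A)\le r\}$. For non-empty $A$, the radii $r\ge0$ at which $B(A,r)$ separates $x$ from $y$ form an interval of length $|d(x,A)-d(y,A)|$. If $xy$ is an edge, this length is at most $\ell(xy)$. Therefore
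$$\int_0^\infty D(B(A,r))\,dr=W(A),\qquad \int_0^\infty c(B(A,r))\,dr\le\sum_ec(e)\ell(e). \tag{2}$$
Together, (1) and (2) give the theorem.

**Theorem 3** *Every undirected instance with $k$ commodities, non-negative capacities, and non-negative demands that are not all zero has a cut $S$ with*
$$f^*\le R\le\frac{c(S)}{D(S)}\le2H_k\,f^*.$$
*For rational data, such a cut can be found in deterministic polynomial time.*

**Proof.** Let $A$ maximize $W$ among $A_1,\dots,A_m$. By (1), $W(A)\ge1/(2H_k)$. By (2), some of the cuts $B(A,r)$ separate positive demand. Let $S$ be one of least ratio among these, and call its ratio $\rho$. Then $c(B(A,r))\ge\rho\,D(B(A,r))$ for every $r\ge0$. Integrating and using (2),
$$f^*=\sum_ec(e)\ell(e)\ \ge\ \rho\,W(A)\ \ge\ \frac{\rho}{2H_k}.$$
To find $S$, solve (D) by Fact 1 and compute shortest paths. Finding $A$ takes $O(k^2)$ evaluations of $\Phi$ and at most $k$ evaluations of $W$. There are then at most $|V|$ cuts to compare, one for each radius $r=d(x,A)$. ∎

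**Remark.** The only property of $A_m$ that was used is that it contains a terminal of every commodity. Starting from any set $T$ with this property gives the factor $2H_{|T|}$, which recovers Günlük's refinement [10].

## 3 Multicut versus Throughput

A *multicut* is a set of edges that meets every path from $s_i$ to $t_i$, for every $i$. Its capacity is the sum of the capacities of its edges. The *maximum throughput* $F^*$ is the maximum of $\sum_{i,p}z_{i,p}$ over $z\ge0$ obeying the capacity constraints of (P).

The embedding method of [1] finds a multicut of capacity $O(\log^2k)F^*$. Greedy deletion gives $2H_kF^*$, and so recovers the $O(\log k)$ bound of Garg, Vazirani, and Yannakakis [9]. The partition used below is that of [3], with a greedy order in place of a random one.

The dual of the throughput program is (D) with the first constraint dropped and each $h_i$ fixed to $1$. It can be solved as in Fact 1. This gives lengths with $\sum_ec(e)\ell(e)=F^*$ and $d(s_i,t_i)\ge1$ for all $i$.

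For $a\in A$, let $E(a,A,r)$ be the set of edges with one end in $B(A,r)\setminus B(A-a,r)$ and the other end outside $B(A,r)$. For such an edge, $a$ is the only element of $A$ within distance $r$ of the inner end. So, for fixed $A$ and $r$, these sets are disjoint subsets of the edges leaving $B(A,r)$.

Define the price of $a$ to be the integral, over $0\le r<1/2$, of the capacity of $E(a,A,r)$. The inequality in (2) holds for any non-negative lengths, so the prices of the elements of $A$ add up to at most $F^*$.

Start again from the set $A_m$ of sources, and let $A_{j-1}=A_j-a_j$, where $a_j$ has the least price in $A_j$. That price is at most $F^*/j$. Put $M_r=\bigcup_jE(a_j,A_j,r)$. The capacity of $M_r$ has integral at most $H_mF^*$ over $[0,1/2)$. Hence it is at most $2H_kF^*$ for some $r$ in this interval.

To see that $M_r$ is a multicut, label each vertex $x$ with the least $j$ such that $x\in B(A_j,r)$, or with $m+1$ if there is none. An edge whose ends have labels $j<j'$ lies in $E(a_j,A_j,r)$. Thus the label is constant along any path that avoids $M_r$. A vertex with label $j\le m$ is within distance $r$ of $a_j$. Each source $s_i$ has such a label, and $t_i$ cannot share it, because $2r<1\le d(s_i,t_i)$.

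All the sets involved change only at the radii $d(x,a)$. So for rational data the prices and the best $r$ can be computed in deterministic polynomial time.

## References

[1] Y. Aumann and Y. Rabani. An O(log k) approximate min-cut max-flow theorem and approximation algorithm. *SIAM Journal on Computing*, 27(1):291–301, 1998.

[2] J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel Journal of Mathematics*, 52:46–52, 1985.

[3] G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 34(2):358–372, 2005.

[4] C. Cao. A Θ(log k) worst-case gap between network coding and fractional routing in undirected multiple-unicast networks. arXiv:2612.40124, 2026.

[5] D. Chakarov, S. Mahabadi, Y. Makarychev, and A. Vakilian. Bourgain's theorem for a union of Euclidean metric spaces. arXiv:2611.08546, 2026.

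[6] M. Chrobak, C. Kenyon, and N.E. Young. The reverse greedy algorithm for the metric k-median problem. *Information Processing Letters*, 97:68–72, 2006.

[7] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *Journal of Computer and System Sciences*, 69:485–497, 2004.

[8] N. Garg. A deterministic O(log k)-approximation algorithm for sparsest-cut. Preprint, 1995. Cited from [1].

[9] N. Garg, V.V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM Journal on Computing*, 25(2):235–251, 1996.

[10] O. Günlük. A new min-cut max-flow ratio for multicommodity flows. *SIAM Journal on Discrete Mathematics*, 21(1):1–15, 2007.

[11] S. Hart and A. Mas-Colell. Potential, value, and consistency. *Econometrica*, 57(3):589–614, 1989.

[12] P. Klein, A. Agrawal, R. Ravi, and S. Rao. Approximation through multicommodity flow. In *Proceedings of the 31st IEEE Symposium on Foundations of Computer Science*, pages 726–737, 1990.

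[13] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6):787–832, 1999.

[14] N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 15(2):215–245, 1995.

[15] S. Plotkin and É. Tardos. Improved bounds on the max-flow min-cut ratio for multicommodity flows. *Combinatorica*, 15(3):425–434, 1995.

## Appendix: An Explicit Embedding into $\ell_1$

Section 2 applies Lemma 2 along one chain of sets. Averaging the lemma over all sets instead gives the $\ell_1$ case of Bourgain's theorem [2], with an explicit constant. The dimension is exponential, unlike the $O(\log^2 m)$ dimensions of [14]. The weights below are those of the potential that Hart and Mas-Colell [11] associate with the Shapley value.

**Corollary 4** *Let $(X,d)$ be a finite metric space, and let $T\subseteq X$ have $m\ge1$ points. Define $\varphi:X\to\mathbb R^{2^m-1}$, with one coordinate for each non-empty $A\subseteq T$, by*
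$$\varphi_A(x)=\frac{d(x,A)}{H_m\,|A|\binom m{|A|}}.$$
*Then $\|\varphi(x)-\varphi(y)\|_1\le d(x,y)$ for all $x,y\in X$, and $\|\varphi(x)-\varphi(y)\|_1\ge d(x,y)/(2H_m)$ whenever $x\in T$. In particular, every $n$-point metric space embeds into $\ell_1$ with distortion at most $2H_n$.*

**Proof.** The weights $1/\bigl(H_m|A|\binom m{|A|}\bigr)$ sum to $1$, and $|d(x,A)-d(y,A)|\le d(x,y)$. This gives the upper bound.

For the lower bound, let $g(A)=\min\{d(x,y)/2,\ d(x,A),\ d(y,A)\}$. The proof of Lemma 2 applies to $g$ unchanged, with $s=x$, $t=y$ and $h=d(x,y)$. Let $\gamma_j$ be the average of $g(A)$ over the $j$-element subsets $A$ of $T$. For $j\ge1$, let $w_j$ be the average of $|d(x,A)-d(y,A)|$ over the same sets.

Every $(j-1)$-element subset arises equally often as $A-a$. Averaging the lemma therefore gives $j(\gamma_{j-1}-\gamma_j)\le w_j$. Also $\gamma_0=d(x,y)/2$, and $\gamma_m=0$ because $x\in T$. Hence
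$$H_m\,\|\varphi(x)-\varphi(y)\|_1=\sum_{j=1}^m\frac{w_j}{j}\ \ge\ \gamma_0-\gamma_m=\frac{d(x,y)}2.\qquad ∎$$
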